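# GENERIC CONVERGENCE AND SUPERPOLYNOMIAL SMOOTHED COMPLEXITY OF TWO ITERATIVE METHODS FOR SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cyclic projected SOR and the fixed-step projected gradient method are studied for the problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)=0$, with $M$ symmetric and possibly indefinite. The usual restrictions on the relaxation factor are assumed. For any fixed starting point and almost every $(M,q)$, bounded iterates are shown to converge to a nondegenerate strict local minimizer, whose support they identify after finitely many sweeps. The main result is that this can take superpolynomial time even after every entry of $M$ and $q$ has been perturbed. For each $0<\varepsilon\le1$ and large $n$ we construct a starting point and a cube of normalized data, of radius $n^{-\varepsilon}$, in which all matrices have positive entries. At almost every point of the cube the iterates stay a constant distance from their limit for $n^{\Omega(\log n/\log\log n)}$ sweeps. Hence neither method has polynomial smoothed complexity.

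## 1. INTRODUCTION

Given a real symmetric $n\times n$ matrix $M$ and $q\in R^n$, the symmetric linear complementarity problem asks for an $x$ with

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

Its solutions are the stationary points of $f(x)=\frac12x^TMx+q^Tx$ on the nonnegative orthant. Mangasarian [12] showed that a large family of projection methods has accumulation points solving (1) for classes of indefinite matrices, among them the matrices with positive entries. His Theorem 4, on finite identification of the support and the subsequent linear rate, assumes that $M$ is positive definite. Luo and Tseng [11] proved eventual linear convergence of splitting methods without convexity, when $f$ is bounded below on the orthant. Two questions remain for a typical indefinite problem: which solution is found, and how long it takes before the asymptotic rate applies.

On the first question, unconstrained gradient and coordinate descent avoid strict saddles from almost every starting point [10]. Projection collapses open sets, and with it this property can fail [14]. Davis and Drusvyatskiy [5] recover a version of the property by damping each step after the projection. Theorem 1 below needs neither damping nor a random start. It assumes instead that the data are generic.

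On the second question, the worst case is known to be bad. Finding a stationary point of a quadratic on a box is CLS-complete [7], and exponential transients are known for symmetric analog networks [16] and for gradient descent [6]. These constructions use finely tuned data. Smoothed analysis [17] asks whether slowness survives noise of inverse polynomial size, and the nearest results suggest that it should not. For local max-cut, coordinate descent on a quadratic in binary variables takes polynomial time when all weights are perturbed [1], and time $n^{O(\sqrt{\log n})}$ on arbitrary graphs [2]. Smoothed linear rates for convex problems are given in [4]. Superpolynomial smoothed lower bounds are known for 3-FLIP [13] and policy iteration [3], but there the noise leaves the underlying graph intact.

Theorem 2 gives an unconditional superpolynomial lower bound when all entries are perturbed, the zero entries included. The perturbation may be arbitrary within a cube, apart from a null set. The idea is that the iteration measures the effect of the perturbation and cancels it. This lets a smaller copy of the same mechanism operate below the original noise level, and that copy is run many times. The nested clock is in the spirit of [16]. Successive approximation, and waiting for a two-state element to resolve [15], are standard ideas in circuit design. The trade of variables for precision recalls [9].

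We write $x_+$ for the projection of $x$ on the orthant, and $M=L+D+L^T$ with $D$ diagonal and $L$ strictly lower triangular. Superscripts number the sweeps. A solution is *nondegenerate* if $x+Mx+q>0$. "Almost every" refers to Lebesgue measure on $q$ and the upper triangle of $M$. Logarithms are natural.

## 2. THE ALGORITHMS AND THEIR GENERIC CONVERGENCE

Both algorithms start from $x^0\ge0$ and use the update

$$x_j\leftarrow\big(x_j-\omega_j(Mx+q)_j\big)_+ . \tag{2}$$

**Algorithm 1** (Projected SOR) A sweep applies (2) for $j=1,\dots,n$ in turn, with $\omega_j=\omega/M_{jj}$ and $0<\omega<2$. The data are *admissible* if all $M_{jj}>0$.

**Algorithm 2** (Projected gradient) A sweep applies (2) to all $j$ simultaneously, with $\omega_j=\omega>0$. The data are *admissible* if $2I-\omega M$ is positive definite.

**Remark 1** These are Algorithms 3 and 2 of [12], without relaxation after the projection. We use three facts from [12, inequality (9) and Theorems 1, 2], valid for admissible data. Each sweep lowers $f$ by at least a positive constant times $\|x^{i+1}-x^i\|^2$. Every accumulation point solves (1). The iterates are bounded if $M$ is strictly copositive, in particular if its entries are positive.

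**Theorem 1** *Fix either algorithm, $\omega$ and $x^0$. For almost every admissible $(M,q)$ the following holds. If the iterates are bounded, they converge linearly to a nondegenerate solution $\bar x$. Their support is eventually the support $J$ of $\bar x$, and $M_{JJ}$ is positive definite. In particular $\bar x$ is a strict local minimizer of $f$ on the orthant.*

On a fixed support $J$ the iteration matrix is

$$H=I-\omega(D_{JJ}+\omega L_{JJ})^{-1}M_{JJ}\qquad\text{or}\qquad H=I-\omega M_{JJ}.$$

Let $F$ be the field of real rational functions of the data. The proof rests on an algebraic lemma.

**Lemma 1** *Over $F$, $\det(\xi I-H)=(\xi-1+\omega)^s\pi(\xi)$, where $\pi$ is irreducible or constant, and $s=0$ for Algorithm 2.*

**Proof** Drop the subscript $J$, put $m=|J|$, and let $d_j$ be the diagonal entries. Up to a nonzero factor in $F$, the characteristic polynomial is

$$\Phi=\det\big((\xi-1+\omega)D+\omega(\xi L+L^T)\big)\qquad\text{or}\qquad\Phi=\det\big((\xi-1)I+\omega M\big).$$

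It has degree one in each $d_j$, so each $d_j$ occurs in exactly one irreducible factor. If $d_1$ and $d_2$ occurred in different factors, then $\Phi\,\partial_1\partial_2\Phi-\partial_1\Phi\,\partial_2\Phi$ would vanish identically, where $\partial_j=\partial/\partial d_j$.

Set all off-diagonal entries except $M_{12}=M_{21}$ to zero. Then $\Phi=(\varphi_1\varphi_2-\kappa)\varphi_3\cdots\varphi_m$, where $\varphi_j$ is the $j$th diagonal entry in the determinant and $\kappa$ is $\omega^2\xi M_{12}^2$ or $\omega^2M_{12}^2$. The expression above becomes $-\kappa\,\partial_1\varphi_1\,\partial_2\varphi_2\,(\varphi_3\cdots\varphi_m)^2\neq0$.

So one factor contains all the $d_j$. The others divide the coefficient of $d_1\cdots d_m$, which is $(\xi-1+\omega)^m$ or $\omega^m$. Gauss's lemma completes the proof. □

**Proof of Theorem 1** For almost all data every principal submatrix is nonsingular, and the finitely many solutions are nondegenerate. By Remark 1, bounded iterates have steps tending to zero and finitely many accumulation points. They therefore converge to a solution $\bar x$. By nondegeneracy, from some sweep $k$ on their support is $J$, and $v=x^k_J+M_{JJ}^{-1}q_J$ satisfies $H^iv\to0$.

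The spectral radius of $H$ is less than one exactly when $M_{JJ}$ is positive definite. For Algorithm 1 this is the Ostrowski–Reich theorem [18], and for Algorithm 2 it follows from admissibility. There is thus nothing more to prove if $J$ is empty, or if $|J|=1$ in Algorithm 1.

Otherwise fix $k$, $J$, and the list of updates that returned zero in the first $k$ sweeps. There are countably many choices. For each, $x^k_J$ is a polynomial in the data and, for Algorithm 1, in the $1/M_{jj}$. Thus

$$v'=(H-(1-\omega)I)^sv$$

is a vector over $F$, and $\pi(H)v'=0$.

To see that $v'\ne0$, evaluate $(\det M_{JJ})v'$ at data for which $M_{JJ}$ is singular and $w=\operatorname{adj}(M_{JJ})q_J\ne0$. For Algorithm 1 choose such data with nonzero diagonal. Since $M_{JJ}w=0$, we have $Hw=w$, and the value is $\omega^sw\neq0$.

By Lemma 1, $\pi$ is the minimal polynomial of $v'$ over $F$. The vectors $H^iv'$, $0\le i<\deg\pi$, are therefore independent over $F$. They remain independent at all data outside the zeros and poles of one nonzero minor. At such data $\pi$ is still the minimal polynomial of $v'$, so $H^iv'\to0$ forces all its roots into the open unit disc. The only other possible eigenvalue is $1-\omega$, for Algorithm 1. Hence the spectral radius of $H$ is less than one. □

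## 3. THE LOWER BOUND

Put $\tau=\omega(2-\omega)/3$ for Algorithm 1 and $\tau=1/3$ for Algorithm 2. In Algorithm 1, $\omega$ is independent of $n$. In Algorithm 2 it may depend on $n$, but is fixed before the data are perturbed.

**Theorem 2** *Let $0<\varepsilon\le1$ and fix either algorithm. There is $\gamma=\gamma(\varepsilon)>0$ such that for all sufficiently large $n$ there are $M^0$, $q^0$ and $x^0\ge0$, with entries in $[-1,1]$, having the following properties. For Algorithm 1 one may take $x^0=0$.*

*Let $B$ be the set of symmetric data within $n^{-\varepsilon}$ of $(M^0,q^0)$ in every entry. All matrices in $B$ have positive entries. For almost every admissible $(M,q)\in B$:*

*(a) The iterates lie in $[0,3]^n$ and converge to a nondegenerate solution $\bar x$. On its support $J$, the matrix $M_{JJ}$ is positive definite with condition number less than 2.*

*(b) $\|x^i-\bar x\|_\infty\ge\tau$ for all $i\le n^{\gamma\log n/\log\log n}$, and the support of $x^i$ changes at least $n^{\gamma\log n/\log\log n}$ times.*

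**Corollary 1** *Add independent Gaussian noise of standard deviation $n^{-2\varepsilon}$ to all entries of $q^0$ and of the upper triangle of $M^0$. For Algorithm 2 use any step admissible throughout $B$, for example $\omega=1/n$. Then (a) and (b) hold with probability tending to one. Thus the number of sweeps needed to come within $\tau/2$ of the limit has no bound polynomial in $n$ and the inverse noise level.*

Indeed the perturbed data have a density, and lie in $B$ with probability tending to one.

**Remark 2** The result concerns these two algorithms, with the natural order in Algorithm 1. It is not a lower bound for all methods, and no matching upper bound is claimed. Our constant $\gamma$ is very small.

We now construct the data. Let $N$ be large and put

$$P=N^4,\qquad K=\lceil\log^3N\rceil,\qquad T=K^2,\qquad E=\lfloor\sqrt N\rfloor,\qquad\sigma=P^{-50}.$$

Let $\Lambda$ be the largest odd integer not exceeding $\log N/(16\log\log N)$. For $1\le\ell\le\Lambda$ put

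$$\rho_\ell=P^{-6\ell},\qquad\zeta_\ell=P^{-40}\rho_\ell,\qquad\eta_\ell=100^\ell P^{-1/2},\qquad
\delta_\ell=\begin{cases}P^{-30}\rho_\ell,&\ell\text{ odd},\\ P^{-24}\rho_\ell,&\ell\text{ even}.\end{cases}$$

Thus $\delta_{\ell+1}=\delta_\ell$ for odd $\ell$ and $\delta_{\ell+1}=P^{-12}\delta_\ell$ for even $\ell$. Also

$$\eta_\ell\le P^{-1/3},\qquad\zeta_\ell\le P^{-4}\delta_{\ell+1}. \tag{3}$$

**Vertices.** The coordinates are called vertices and are divided into layers $1,\dots,\Lambda$. The name of a vertex also denotes its value. A vertex $j$ of layer $\ell$ has a *size* $\alpha_j$ determined by its type:

| type | $u$ | $b$ | $y$ | $p$ | $a,a'$ | $h,z$, exit |
|---|---|---|---|---|---|---|
| $\alpha_j/\rho_\ell$ | $P^6$ | $P^5$ | $P^4$ | $P^3$ | $P^2$ | $P$ |

The layers are ordered by their index. Within a layer the $b$'s come first, then the $u$'s, then the $y$'s, then the rest.

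The unperturbed data are $(A,-c)$, where $c_j=\max(\alpha_j,\delta_1)$. The matrix $A$ is symmetric and nonnegative, with unit diagonal. Its other nonzero entries are of three kinds.

- An *arc* $l\to j$ has weight 1 unless otherwise stated. Its tail $l$ and head $j$ always satisfy $\alpha_l\ge P\alpha_j$. The direction only records which end is larger.
- A *link* has weight $P^{14}$, except for the heavier *sensor links* below.
- A *weak edge* has weight at most $P^{-25}/2$.

**Clocks.** Each layer has a schedule of phases. If there are $R$ phases, put $m=RT$. The layer has a chain $u_1,\dots,u_m$, $b_2,\dots,b_m$. For $k\geq2$ there is a link between $b_k$ and $u_k$, and a *chain arc* $u_{k-1}\to b_k$ of weight $(\log N)/P$.

Phase $r$ has a *timer* $y_r$, with arcs $b_{(r-1)T-K}\to y_r$ if $r>1$ and $u_{rT+1}\to y_r$ if $r<R$.

The layer *controls* its own vertices of types $p,a,a',h,z$ and all vertices of later layers. In phase $r$ a controlled vertex is either *held*, meaning that it receives an arc from $y_r$, or *free*. A phase may *wait for* a vertex. That vertex is then linked to $u_{(r-1)T+2K}$, which is called a *waiting vertex*.

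**Idle phases and calls.** An *idle* phase holds all controlled vertices. A *call* in layer $\ell$ consists of four phases. Among the vertices of later layers, they free respectively

1. none;
2. the $b$'s and $y_1$ of layer $\ell+1$;
3. all except $u_1$ of layer $\ell+1$;
4. all.

The fourth phase waits for an *exit*. This is a vertex of layer $\ell+1$, a different one for each call, which receives an arc from the last $u$ of layer $\ell+1$.

**Tests.** Let $\ell$ be even. For $j$ in a later layer put $\beta'_j=\max(\alpha_j,\delta_{\ell+1})$. For every such $j$ with $\alpha_j<\delta_\ell$, layer $\ell$ has consecutive tests of $j$ with parameters

$$d=\tfrac12\delta_\ell\left(\tfrac34\right)^k,\qquad\theta=\beta'_j+2d,\qquad k=0,1,\dots,$$

continuing as long as $d\ge10\eta_\ell\beta'_j$. There are $O(\log N)$ tests for each $j$.

A test has five new vertices $p,a,a',z,h$, joined by

- arcs $p\to a$, $a\to z$, $a'\to z$ and $a'\to h$;
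- a link between $a$ and $a'$;
- a sensor link between $p$ and $j$, of weight $\alpha_p/\theta\in[P^{26},P^{39}]$;
- a weak edge between $h$ and $j$, of weight $d/\alpha_h$.

It has six phases, in all of which $j$ is the only free vertex of the later layers. The vertex $p$ is free in phases 2, 3 and 4 only. The vertex $a$ is freed in phase 3, $a'$ and $z$ in phase 4, and $h$ in phase 6. These four are held before then and stay free for the rest of the schedule. Phase 5 waits for $z$.

Informally, $p$ compares $x_j$ with $\theta$, the pair $a,a'$ records the answer, and $h$ lowers $x_j$ by about $d$ if it was too large.

**Schedules.** An odd layer $\ell<\Lambda$ has an idle phase, $E$ calls and a final idle phase. An even layer has an idle phase, all its tests and one call. Layer $\Lambda$ has one idle phase.

The layers are built from the last to the first. If $N_\ell$ counts the vertices in layers $\ge\ell$, then $N_\ell+E\le(\log N)^8(N_{\ell+1}+E)$. Hence

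$$N_1\le E(\log N)^{8\Lambda}\le N. \tag{4}$$

## 4. BEHAVIOR OF THE ITERATES

Let $(M,q)$ be any admissible data within $\sigma$ of $(A,-c)$ in every entry. For Algorithm 1 put $\Delta=1$ and $x^0=0$. For Algorithm 2 put $\Delta=\lceil1/\omega\rceil$, and let $x^0_j=\alpha_j$ on the $b$'s and $y_1$ of layer 1, with zeros elsewhere. Because of the links, admissibility for Algorithm 2 implies $\omega\le2P^{-14}$.

Throughout, $N$ is sufficiently large. Implied constants depend only on $\omega$ for Algorithm 1 and are absolute for Algorithm 2.

A vertex $j$ of layer $\ell$ is *on* if $x_j\ge\tau\alpha_j$, and *low* if $x_j<\rho_\ell$. The following hypothesis says that the layers from $\ell$ onward see almost no noise.

**Hypothesis $(H_\ell)$** Let $V$ consist of the vertices of layers $\ge\ell$, possibly omitting some exits of layer $\ell$ that remain zero. Put $\beta_j=\max(\alpha_j,\delta_\ell)$. There are constants $s_j$ with $|s_j-\beta_j|\le\eta_\ell\beta_j$ such that every update of $j\in V$ has the form

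$$x_j\leftarrow\big((1-\omega_j)x_j+\omega_j(s_j-I_j+\mathrm{err})\big)_+,\qquad I_j=\sum_{l\in V\setminus\{j\}}A_{jl}x_l,\qquad|\mathrm{err}|\le\zeta_\ell, \tag{5}$$

and

$$x_j\le\max(1,\omega_j)(1+P^{-1/4})\beta_j\le3\beta_j. \tag{6}$$

Since $I_j\ge0$, an update (5) preserves (6). Hypothesis $(H_1)$ holds at all times, with $s=c$, by induction on the updates, because $\sigma(1+3N)\le\zeta_1$.

We shall also use the following observation. If an error of order one contracts by a fixed factor every $\Delta$ sweeps, it is below $\zeta_\Lambda$ after $\Delta\log^2N$ sweeps. This is because $\Lambda\log P=o(\log^2N)$. We call $\Delta\log^2N$ sweeps the *settling time*.

Four lemmas precede the proof of Theorem 2.

**Lemma 2** *Assume $(H_\ell)$ and consider only vertices of $V$. Let $j$ lie in layer $\ell$ or $\ell+1$.*

*(a) While $j$ is on, each head of an arc from $j$, and each neighbor across a non-sensor link, becomes zero within $\Delta$ sweeps. Once zero it stays zero.*

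*(b) Suppose that the link neighbors of $j$ and the timers pointing to $j$ are zero, and that the other tails of arcs into $j$ are low. For a chain arc it suffices that the tail $u$ is at most $\alpha_u/\log^2N$. While this holds, $j$ is on within $\Delta$ sweeps. Once on it stays on.*

*(c) Let $j$ be of type $u,p,a$ or $a'$. Suppose that it was zero earlier under $(H_\ell)$ and is now not low. As long as the tails of all arcs into $j$ are zero, its link neighbors are zero at all later updates of $j$, and $j$ is on after $\Delta$ sweeps.*

**Proof** (a) Linked sizes differ by a factor at most $P^{11}$, sensor links excepted. So the affected vertex $l$ has $I_l\ge\tau\beta_l\log N$ in every case. In Algorithm 1 one update makes it zero. In Algorithm 2 each sweep lowers it by at least $\omega(\tau\log N-2)\beta_l$ until it is zero.

(b) Here $\beta_j=\alpha_j$. Low tails, heads of arcs and weak edges contribute at most $4N\alpha_j/P$ to $I_j$, and a chain arc at most $\alpha_j/\log N$. Thus $s_j-I_j+\mathrm{err}=(1+o(1))\alpha_j$. In Algorithm 1, (6) shows that one update gives

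$$x_j\ge\big(\min\{\omega,\omega(2-\omega)\}-o(1)\big)\alpha_j\ge\tau\alpha_j.$$

In Algorithm 2, $\Delta$ sweeps give $x_j\ge(1-e^{-1}-o(1))\alpha_j$, and a value above $\tau\alpha_j$ stays above it.

(c) Let $\rho$ be the threshold for $j$ to be low. A link neighbor $l$ has $\beta_l\le\alpha_j\le P^6\rho$. In Algorithm 1 it is updated before the next update of $j$, with $I_l\ge P^{14}\rho$, and becomes zero.

In Algorithm 2 a sweep raises $x_j$ by at most $2\omega\alpha_j$. So $x_j\ge\rho/2$ held during at least the last $P^{-6}/(5\omega)$ sweeps. Each of them lowered $x_l$ by at least $\omega P^{14}\rho/3$ or left it at zero. As $P^8\rho/15>3\beta_l$, it is already zero.

In either case the computation in (b) shows that $j$ does not become low again. The neighbors therefore stay zero, and (b) applies. □

A layer is *ready* if its $b$'s and $y_1$ are on, while $u_2,\dots,u_m$, its other timers and all controlled vertices are zero. Suppose that layer $\ell$ is ready after sweep $t_1$. For $k\ge2$ let $t_k$ be the first later sweep after which $u_k$ is not low. *Tick* $k$ consists of the sweeps $t_k\le i<t_{k+1}$. Phase $r$ consists of ticks $(r-1)T+1,\dots,rT$.

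The period from $t_1$ to $t_m$, which may be infinite, is a *run* of layer $\ell$ if the following hold during it.

(i) $(H_{\ell-1})$ holds, or $(H_1)$ if $\ell=1$. No positive timer of layer $\ell-1$ points to a vertex of layers $\ge\ell$, except to $u_1$ for a finite initial time.

(ii) From the end of the first phase, $(H_\ell)$ holds and the earlier layers are *frozen*. This means that each of their vertices is constantly on or constantly zero, and that every vertex joined by an arc or link to one that is on is zero and lies outside $V$.

Layer 1 begins a run at $t_1=0$ in Algorithm 2. In Algorithm 1 it begins one at $t_1=1$, by Lemma 2 and the order of the vertices.

**Lemma 3** *In a run:*

*(a) Each tick $k$ with $2\le k<m$ lasts at least $\Delta/(5\log^2N)$ sweeps. It lasts at most $3\Delta$ sweeps unless $u_{k+1}$ is a waiting vertex. The first tick is finite.*

*(b) For $k\ge2$, $u_k$ is on from $t_k+\Delta$. If also $k<m$, then $b_{k+1}$ is on and $u_{k+1}=0$ through sweep $t_k$, and $b_{k+1}=0$ from $t_k+2\Delta$.*

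*(c) Vertices held in phase $r$ are zero throughout it. The timer $y_r$ is on in that phase. It is zero outside the phase, the preceding $K+2$ ticks and the following $K$ ticks.*

**Proof** Apply Lemma 2 under condition (i). While $u_k\le\alpha_u/\log^2N$, the vertex $b_{k+1}$ stays on and keeps $u_{k+1}$ zero. In Algorithm 1 this is still so after sweep $t_k$, because the $b$'s precede the $u$'s. In Algorithm 2, $u_k$ grows by at most $2\omega\alpha_u$ per sweep. This proves the lower bound in (a).

By Lemma 2(c), $u_k$ is on from $t_k+\Delta$. So $b_{k+1}$ is zero from $t_k+2\Delta$, and $u_{k+1}$ is on by $t_k+3\Delta$ unless it has another link. The first tick is finite because $u_1$ is eventually on. This proves (a) and (b).

Any $K$ consecutive ticks last at least $10\Delta$ sweeps. The timer $y_r$ is kept at zero while $b_{(r-1)T-K}$ is on. After that vertex vanishes, there is time for $y_r$ to come on and annul the held vertices before phase $r$ begins. It stays on while $u_{rT+1}$ is low, and is zero from $t_{rT+1}+2\Delta$. For $r=1$ use readiness. □

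In particular, every completed phase contains $\Omega(\Delta\log^4N)$ consecutive sweeps in which its own timer is the only positive timer of its layer. This exceeds the settling time. A vertex free in two consecutive phases meets no positive timer of that layer at the transition between them.

The next lemma shows that the tests cancel the accumulated error.

**Lemma 4** *Suppose that the conclusion of Theorem 1 holds for $(M,q)$. In a run of an even layer $\ell$, all tests end. Afterwards each test vertex of that layer is constantly on or constantly zero. For each $j$ in a later layer there is a constant $g_j$ with*

$$s_j-\sum_hA_{jh}x_h=g_j+O(\zeta_\ell),\qquad|g_j-\beta'_j|\le30\eta_\ell\beta'_j, \tag{7}$$

*where the sum is over the $h$'s of layer $\ell$.*

**Proof** Write $\eta,\zeta$ for $\eta_\ell,\zeta_\ell$. If $j$ is not tested, take $g_j=s_j$.

Consider a test of $j$. Assume inductively that each $h$ of an earlier test is constantly zero or is $s_h+O(\zeta)$. Put $g=s_j-\sum A_{jh}s_h$, summing over the latter, and assume that

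$$0\le g-\beta'_j\le3d. \tag{8}$$

This holds at the first test of $j$, since $\beta'_j\le\delta_\ell/P$. In phase 1 all other neighbors of $j$ in $V$ become zero. By (5), $x_j=g+O(\zeta)$ at the end of that phase.

Put $\nu=s_p-\alpha_pg/\theta$. By (3), an error $O(\zeta)$ in $x_j$ changes $I_p$ by only $O(P^{-4}\alpha_p)=o(\eta\alpha_p)$.

*Case 1: $g\ge(1+2\eta)\theta$.* Then $\nu\le-\eta\alpha_p$. So $p$ stays zero and $x_j$ stays at $g+O(\zeta)$ through phase 4. The vertex $a$ comes on in phase 3. It then stays on and keeps $a'$ zero.

*Case 2: $g\le(1-2\eta)\theta$.* Then $\nu\ge\eta\alpha_p$. We claim that $p\ge\tau\nu$ early in phase 2, after the timer of phase 1 has vanished.

In Algorithm 2 the bound $x_j\le g+O(\zeta)$ persists, since $\omega<1$. Then $\Delta$ sweeps without the timer give the claim. In Algorithm 1 let $i$ be the first sweep of phase 2. We have $p^i\le\omega_p(1+o(1))\nu$ and $x^i_j\le g+O(\zeta)$. The timer vanishes in sweep $i+1$, since it is updated after the $u$'s. Hence

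$$p^{i+1}\ge(1-\omega_p)p^i+\omega_p(1-o(1))\nu\ge\tau\nu.$$

As $\tau\nu>\rho_\ell$, Lemma 2(c) shows that $p$ comes on. It stays on until the last $K+2$ ticks of phase 4, keeping $a$ zero. So $a'$ comes on in phase 4. It then stays on and keeps $a$ zero.

*The wait.* Now let $g$ be arbitrary, and consider phase 5, where $p=0$. If $a$ and $a'$ both remain low, $z$ comes on before the waiting vertex is reached, and keeps it zero. If either is not low, Lemma 2(c) makes it permanently on and the other zero. Then $z$ vanishes and the wait ends.

Suppose that both remained low forever. By Theorem 1 the support is eventually $J$. If one of $a,a'$ were outside $J$, Lemma 2(b) would turn the other on. So both lie in $J$. Their $2\times2$ principal submatrix has negative determinant, contrary to the positive definiteness of $M_{JJ}$. Thus the wait ends, with exactly one of $a,a'$ on.

*The correction.* If $a'$ is on, $h$ stays zero. Otherwise, once the timers holding $h$ vanish, $I_h\le3P^{-25}\delta_\ell\le\zeta$. So $h$ settles to $s_h+O(\zeta)$ in phase 6, and $g$ decreases by an amount between $(1-\eta)d$ and $(1+\eta)d$.

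Since $d\ge10\eta\beta'_j$, we have $2\eta\theta\le d/4$. By the two cases, the decrease occurs if $g-\beta'_j\ge9d/4$, and does not occur if $g-\beta'_j\le7d/4$. In every case the new value satisfies $0\le g-\beta'_j\le9d/4$. This is (8) with $3d/4$ in place of $d$. After the last test, $3d/4<10\eta\beta'_j$, which gives (7). □

For odd $\ell$, (7) holds with an empty sum, $g_j=s_j$ and $\beta'_j=\beta_j$.

**Lemma 5** *Under the assumption of Lemma 4, consider a call in a run of layer $\ell<\Lambda$. The end of its third phase begins a run of layer $\ell+1$. The waiting vertex of the call stays zero during that run, and the call ends if that run ends.*

**Proof** The first phase makes all later layers zero. The second turns on the $b$'s and $y_1$ of layer $\ell+1$. In the third, these keep the other chain vertices, timers and controlled vertices zero, while $u_1$ is still held. So layer $\ell+1$ is ready, and the exit of the call comes on. Exits of earlier calls stay zero, since their waiting vertices are on.

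While the last $u$ of layer $\ell+1$ is low, the exit stays on and keeps the waiting vertex zero. With Lemma 3(c) this gives condition (i). Once that $u$ is not low, Lemma 2 turns it on, annuls the exit and ends the wait. It remains to prove condition (ii).

Within $O(K\Delta)$ sweeps of the start of the fourth phase, the clock of layer $\ell$ has stopped at its waiting vertex. By Lemmas 2–4, every vertex of layers $\le\ell$ is then constantly on or constantly zero. Let $U$ be the set of those that are on. Let $V'$ consist of the later layers, without the exits of earlier calls.

No arc or link joins two members of $U$, by Lemma 2(a) and because the earlier layers are frozen. None joins $U$ to $V'$, because the $p$'s of layer $\ell$ are zero and its only positive timer holds nothing in later layers. So layers $\le\ell$ are frozen. Moreover, all off-diagonal entries of $M_{UU}$ and all entries of $M_{UV'}$ have modulus at most $P^{-25}$.

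Put $\hat x_U=-M_{UU}^{-1}q_U$ and $e=x_U-\hat x_U$. The updates in $U$ are positive, so the projection is inactive there. By $(H_\ell)$, all values in $V'$ are at most $3\rho_\ell$. Hence for $j\in U$

$$e_j\leftarrow(1-\omega_jM_{jj})e_j+\omega_j\,O\big(NP^{-25}(\|e\|_\infty+\rho_\ell)\big).$$

Every $\Delta$ sweeps therefore contract $\|e\|_\infty$ by a fixed factor, up to an additive $O(NP^{-25}\rho_\ell)$. After the settling time, $\|e\|_\infty=O(NP^{-25}\rho_\ell)$.

For $j\in V'$ put $s'_j=-q_j-M_{jU}\hat x_U$. Then

$$(Mx+q)_j=\sum_{l\in V'}A_{jl}x_l-s'_j+O\big(N^2P^{-50}\rho_\ell+N\sigma\rho_\ell\big). \tag{9}$$

The error is at most $P^{-46}\rho_\ell=\zeta_{\ell+1}$, which gives (5) for layer $\ell+1$. Here, as in $(H_1)$, the error in (5) is the error in the expression for $(Mx+q)_j$ before projection. We may therefore compare (9) with the corresponding expression for layer $\ell$. By (7) this gives $s'_j=g_j+O(\zeta_\ell)$, and by (3),

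$$|s'_j-\beta'_j|\le100\eta_\ell\beta'_j=\eta_{\ell+1}\beta'_j.$$

All this takes $O(\Delta\log^3N)$ sweeps. The first phase of layer $\ell+1$ lasts $\Omega(\Delta\log^4N)$ sweeps by Lemma 3, whose proof used only (i). During that phase the layers after $\ell+1$ are zero, and for layer $\ell+1$ itself the bound (6) is unchanged. So $(H_{\ell+1})$ holds from the end of that phase. □

**Proof of Theorem 2** Take $N=\lfloor n^{\varepsilon/400}\rfloor$. By (4), we can extend $(A,-c)$ to dimension $n$ by uncoupled coordinates with $A_{jj}=1$, $c_j=-1$ and $x^0_j=0$. Put

$$M^0_{jl}=P^{-40}(A_{jl}+\sigma/2),\qquad q^0=-P^{-40}c.$$

These entries lie in $[-1,1]$. Since $n^{-\varepsilon}\le P^{-100}$, every $(M,q)\in B$ has a positive matrix, and $P^{40}(M,q)$ is within $\sigma$ of $(A,-c)$. Multiplying the data by $P^{40}$ leaves the iterates unchanged, provided the step of Algorithm 2 is divided by $P^{40}$. The added coordinates stay zero. So the preceding analysis applies. The iterates lie in $[0,3]^n$ by (6), and for almost all admissible data the conclusion of Theorem 1 holds.

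A run of layer $\Lambda$ has no waits and is finite. By Lemmas 3–5 and downward induction on $\ell$, every run is finite. A run of an even layer contains a run of the next layer. A run of an odd layer $\ell<\Lambda$ contains $E$ disjoint runs of the next layer. The run of layer 1 therefore contains at least

$$E^{(\Lambda-1)/2}\ge N^{\log N/(65\log\log N)}\ge n^{\gamma\log n/\log\log n}$$

disjoint runs of layer $\Lambda$, for a suitable $\gamma(\varepsilon)>0$. Each takes at least one sweep and changes the support.

The last $u$ of layer 1 has size 1 and is zero throughout these runs. Since $(H_1)$ always holds, Lemma 3 continues to apply to layer 1 after its run ends. This vertex is therefore eventually on forever, and its limit is at least $\tau$. This proves (b).

The last phase of layer 1 is idle. So the final support $J$ consists of the $u$'s of layer 1 and its last timer. On this set $A_{JJ}=I$, and hence $\|P^{40}M_{JJ}-I\|_2\le N\sigma$. With Theorem 1 this proves (a). □

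**Remark 3** Theorem 1 was needed in the analysis of the runs only to end the waits in Lemma 4. Everything else holds for every admissible point of $B$. The lower bound therefore holds almost surely for any noise with a density supported in $B$, whether or not its entries are independent. This includes the uniform noise allowed in the bounded-density model of [1, 2, 8].
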